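# Active-Set Truncated Conjugate Gradient Methods with Half of the Optimal Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strictly convex trust-region subproblem, the *truncated conjugate gradient* (TCG) method attains at least half of the optimal reduction, by a theorem of Yuan. We ask whether this remains true for the active-set variations of the method that handle inequality constraints.

We first show that the variations described for BOBYQA, LINCOA, and COBYQA attain no fixed fraction. We then consider the classical rules that keep a constraint as long as the multipliers of the wrong sign are at most $\Gamma$ times the reduced gradient. In dimension $n$, their worst-case fraction is exactly of order $1/(1+\Gamma\sqrt n)$.

Finally, we present a TCG method that releases a constraint when a weighted sum of its past multipliers vanishes. It attains the sharp fraction $1/2$ on every polyhedron, even for the piecewise quadratic objective function of the Byrd-Omojokun normal subproblem. It needs no Lipschitz constant, admits a dimension-free bound on its number of iterations, and generates the Steihaug-Toint iterates on unconstrained quadratic problems.

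## 1 Introduction

Section 1.1 states the question that we study, Section 1.2 reviews the closest results, Section 1.3 lists the contributions, and Section 1.4 fixes the notations.

### 1.1 Statement of the problem

We consider the trust-region subproblem

$$\min_{s\in\mathbb R^n}\ F(s)\overset{\text{def}}{=}Q(s)+\|[\hat As-\hat b]_+\|^2\quad\text{s.t.}\quad s\in\Omega,\quad \|s\|\le\Delta, \tag{1.1}$$

where $Q$ is a convex quadratic function, $\Delta>0$, and $\Omega=\{s: As\le b,\ Cs=0\}$ with $b\ge0$. The reduction provided by $s$ is $R(s)=F(0)-F(s)$, and $R^*$ is the reduction provided by a solution to (1.1).

If $F=Q$ is strictly convex and $\Omega=\mathbb R^n$, Yuan [17] proved that the output of the Steihaug-Toint method [14, 15] satisfies

$$R(s)\ge R^*/2. \tag{1.2}$$

This is the main justification for stopping the *conjugate gradient* (CG) iterations as soon as they reach the trust-region boundary.

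Ragonneau [12, § 6.1] recalls this theorem and then builds the subproblem solvers of COBYQA on three constrained variations of the TCG method. Two of them are Powell's solvers for bounds [10] and for linear constraints [11]. The third one treats the normal subproblem, which has the form (1.1) and is always convex. It is natural to ask whether (1.2) holds for these variations and, if not, which management of the working set would restore it. To the best of our knowledge, this question has not been considered.

### 1.2 Existing results

Active-set CG methods differ mainly in when they release a constraint. Polyak [9] waits until the current face has been minimized. Friedlander and Martínez [4] and Dostál [3] compare the multipliers of the wrong sign with the reduced gradient. Moré and Toraldo [7] alternate CG iterations with projected searches. These works study convergence to a solution, and not the quality of the point at which the iterates first leave a ball.

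The closest result is due to Wei, Zhu, and Xia [16]. For a convex function with $L$-Lipschitz gradient, they show that each projected gradient iterate attains a fixed fraction of the best reduction available within its own distance from the starting point. The fraction is $0.839\ldots$ for the step size $1/L$, and at least $1/2$ for variable step sizes not exceeding $1/L$. They also treat an accelerated method without constraints. Their analysis does not cover CG steps, and short steps can be arbitrarily slower. For $Q(s)=s_1^2/2-s_1-\epsilon s_2$ and $\Delta=2$, more than $1/\epsilon$ steps of size $1/L$ are needed to reach the boundary when $\epsilon$ is small, against two CG steps.

Our proofs pair a bound on the optimality gap with a bound on the displacement, as is done for short gradient steps in [16, Prop. 2]. Weighted sums of linearizations are the basis of Nesterov's dual averaging [8], and they are used in [2, 6] to obtain convergence rates for the unconstrained CG method.

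### 1.3 Contributions

1. *A sharp analysis of the rules based on the current multipliers.* Theorem 3.1 shows that a threshold $\Gamma$ leads to a worst-case fraction of order $1/(1+\Gamma\sqrt n)$. Hence, no fixed positive threshold gives a dimension-free guarantee.
2. *Counterexamples for the three solvers in [12].* Propositions 3.1 and 3.2 show that none of them attains a fixed fraction, already with four variables or fewer.
3. *A constrained TCG method that satisfies (1.2).* Theorem 4.1 establishes (1.2) for every instance of (1.1), without any constraint qualification, and bounds the number of iterations. Proposition 4.1 shows that the finite termination of the CG method is preserved on nondegenerate problems.

### 1.4 Notations

Iteration numbers are superscripts, $e_j$ is the $j$th coordinate vector, and $\|\cdot\|$ is the $\ell_2$-norm. Given a set $\mathcal W$ of inequality constraints, $A_{\mathcal W}$ and $b_{\mathcal W}$ collect the corresponding rows, and

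$$\mathcal V_{\mathcal W}=\{p: A_{\mathcal W}p=0,\ Cp=0\},\qquad \mathcal N_{\mathcal W}=\{A_{\mathcal W}^{\mathsf T}\mu+C^{\mathsf T}\eta:\mu\ge0\}.$$

The gradient of the objective function at an iterate $s^i$ is $g^i$, and its first-order Taylor expansion at $s^i$ is $\ell^i$. All computations are in exact arithmetic.

## 2 Two inequalities for the conjugate gradient method

This section establishes the estimates on which both Sections 3 and 4 rely.

Let $q$ be a quadratic function with Hessian matrix $H$, not necessarily convex, and let $\Pi$ be the orthogonal projection onto a subspace $\mathcal V$. Given $s^0$, the CG method in $\mathcal V$ sets $r^i=\Pi g^i$, $p^0=-r^0$, and

$$s^{i+1}=s^i+\alpha^ip^i,\qquad p^{i+1}=-r^{i+1}+\frac{\|r^{i+1}\|^2}{\|r^i\|^2}\,p^i.$$

The exact step size is $\alpha_Q^i=\|r^i\|^2/[(p^i)^{\mathsf T}Hp^i]$ if the denominator is positive, and $\alpha_Q^i=\infty$ otherwise.

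**Definition 2.1** (CG run)**.** The points $s^0,\dots,s^{k+1}$ form a *CG run* if $r^0,\dots,r^k$ are nonzero, all the step sizes are finite, $\alpha^i=\alpha_Q^i$ for $i<k$, and $0\le\alpha^k\le\alpha_Q^k$. Its *weights* and its *duration* are

$$\gamma_i=\sum_{j=i}^k\alpha^j\frac{\|r^j\|^2}{\|r^i\|^2}\quad\text{for }0\le i\le k,\qquad T=\sum_{i=0}^k\gamma_i.$$

Only the last step of a run may be truncated. Hence, the classical relations [5]

$$(r^i)^{\mathsf T}r^j=(r^i)^{\mathsf T}p^j=(p^i)^{\mathsf T}Hp^j=0,\qquad\text{for }0\le j<i\le k, \tag{2.1}$$

are valid. In particular, a run has at most $n$ steps.

**Lemma 2.1.** *Let $s^+=s^{k+1}$ be the last point of a CG run, and let $w=s^+-s^0$. Then $w=-\sum_i\gamma_ir^i$, and*

$$\|w\|^2\le2T\,[q(s^0)-q(s^+)], \tag{2.2}$$

$$\sum_{i=0}^k\gamma_i\ell^i(s^+)+\frac12\|w\|^2\ge Tq(s^+). \tag{2.3}$$

*Proof.* By induction, $p^j=-\|r^j\|^2\sum_{i\le j}r^i/\|r^i\|^2$, which gives the expression of $w$. Thus, $\|w\|^2=\sum_i\gamma_i^2\|r^i\|^2$ by (2.1). Since $s^+-s^i\in\mathcal V$ and $r^i$ is orthogonal to $s^i-s^0$, we have

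$$(g^i)^{\mathsf T}(s^+-s^i)=(r^i)^{\mathsf T}w=-\gamma_i\|r^i\|^2. \tag{2.4}$$

Further, $\nabla q(s^+)=g^k+\alpha^kHp^k$ is orthogonal to $p^j$ for $j<k$, and $\nabla q(s^+)^{\mathsf T}p^k\le0$ because $\alpha^k\le\alpha_Q^k$. Therefore, $\nabla q(s^+)^{\mathsf T}(s^+-s^i)\le0$. As $q$ is quadratic,

$$q(s^i)-q(s^+)=-\frac12[g^i+\nabla q(s^+)]^{\mathsf T}(s^+-s^i)\ge\frac{\gamma_i}2\|r^i\|^2.$$

Multiplying by $\gamma_i$ and summing, we obtain

$$\sum_{i=0}^k\gamma_iq(s^i)-Tq(s^+)\ge\frac12\|w\|^2.$$

This implies (2.2), because $q(s^i)\le q(s^0)$. It also implies (2.3), because (2.4) gives $\sum_i\gamma_i\ell^i(s^+)=\sum_i\gamma_iq(s^i)-\|w\|^2$. □

The inequality (2.2) survives restarts. Suppose that consecutive runs lead from $0$ to $s$, with displacements $w^j$, durations $T_j$, and reductions $R_j$. With $t=\sum_jT_j$, the Cauchy-Schwarz inequality provides

$$\|s\|\le\sum_j\|w^j\|\le\sum_j\sqrt{2T_jR_j}\le\sqrt{2tR(s)}. \tag{2.5}$$

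## 3 Releasing constraints according to the current multipliers

We describe the usual release rules in Section 3.1 and determine their worst-case behavior in Section 3.2. Section 3.3 treats the solvers in [12]. We assume that $F=Q$, except in Proposition 3.2.

### 3.1 Description of the rules

During a CG run in $\mathcal V_{\mathcal W}$, the vector $r^i-g^i$ is a combination of the normals of the working constraints. Its coefficients are the least-squares multipliers at $s^i$, and its distance to $\mathcal N_{\mathcal W}$ measures how much their signs are wrong.

**Definition 3.1** ($\Gamma$-path)**.** Let $\Gamma\ge0$. A *$\Gamma$-path* is a finite sequence of consecutive CG runs that starts from $0$ and stays feasible for (1.1). Each run takes place in $\mathcal V_{\mathcal W}$ for some set $\mathcal W$ of constraints active at its first point, and each point $s^i$ from which it takes a step satisfies

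$$\operatorname{dist}(r^i-g^i,\mathcal N_{\mathcal W})\le\Gamma\|r^i\|. \tag{3.1}$$

For bound constraints, (3.1) is the test for staying in a face used in [3]. When it fails, one can restart along the projection of the negative gradient onto the tangent cone of $\Omega$, keeping in $\mathcal W$ the constraints that remain active along this direction. The left-hand side of (3.1) is then zero.

We denote by $\theta(n,\Gamma)$ the infimum of $R(s)/R^*$ over all convex quadratic instances of (1.1) in $\mathbb R^n$ and all $\Gamma$-paths whose last point $s$ satisfies $\|s\|=\Delta$.

### 3.2 Bounds for the worst-case fraction

We start with an example that has a single bound. Given $n\ge4$ and $\Gamma>0$, let $k=n-2$, $\Omega=\{s:s_n\ge0\}$, and

$$Q(s)=\Gamma(s_n-2s_1)+\frac12(2\Gamma s_1-2\Gamma s_n-s_2)^2+\frac12\sum_{j=2}^{k}(s_j-s_{j+1})^2. \tag{3.2}$$

**Lemma 3.1.** *Let $s^0=0,s^1,\dots,s^k$ be the CG iterates for (3.2) in the face $\{s:s_n=0\}$, and let $\Delta=\|s^k\|$. These iterates form a $\Gamma$-path, and*

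$$R(s^k)=\frac k2,\qquad R^*\ge\frac{\Gamma k^{3/2}}4.$$

*Proof.* Set $\xi_1=2\Gamma s_1$ and $\xi_j=s_j$ for $2\le j\le k+1$. On the face,

$$Q=-\xi_1+\frac12\sum_{j=1}^k(\xi_j-\xi_{j+1})^2.$$

We have $r^0=-2\Gamma e_1$. For $1\le i\le k$, the reduced gradient at the point with $\xi_j=[i+1-j]_+$ is $-e_{i+1}$. Hence, this point is the unique minimizer of $Q$ in $\operatorname{span}\{e_1,\dots,e_i\}$, where $Q$ is strictly convex. By induction, it is $s^i$. In particular, $R(s^k)=k/2$, and $\|s^i\|$ increases with $i$.

On the face, $\partial Q/\partial s_n=\Gamma-2\Gamma(\xi_1-\xi_2)$. This multiplier equals $\Gamma$ at $s^0$ and $-\Gamma$ at the later iterates, where $\|r^i\|=1$. Thus, (3.1) holds.

Finally, $\Delta^2\ge\sum_{j=1}^{k-1}j^2\ge k^3/8$ because $k\ge2$. The feasible point $\Delta(e_1+e_n)/\sqrt2$ provides the reduction $\Gamma\Delta/\sqrt2\ge\Gamma k^{3/2}/4$. □

**Theorem 3.1.** *For any $n\ge4$ and $\Gamma\ge0$, we have*

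$$\frac1{2+4\Gamma\sqrt n}\le\theta(n,\Gamma)\le\min\Big\{\frac12,\ \frac2{\Gamma\sqrt{n-2}}\Big\}.$$

*In particular, $\theta(n,0)=1/2$.*

*Proof.* Lemma 3.1 gives the second term of the upper bound. For the first one, take $\Omega=\mathbb R^n$, $\Delta=1$, and

$$Q(s)=-s_1+\frac12(s_1+\kappa s_2)^2. \tag{3.3}$$

The first CG step ends at $e_1$, with $R(e_1)=1/2$. The point $(\kappa e_1-e_2)/\sqrt{1+\kappa^2}$ provides a reduction that tends to $1$ as $\kappa\to\infty$.

We now prove the lower bound. Let $u$ solve (1.1), and consider one run of a $\Gamma$-path, with the notations of Lemma 2.1. By (3.1), we can write $r^i-g^i=z^i+h^i$ with $z^i\in\mathcal N_{\mathcal W}$ and $\|h^i\|\le\Gamma\|r^i\|$. The working constraints are active at $s^+$, so that $(z^i)^{\mathsf T}(u-s^+)\le0$. Since $\|u-s^+\|\le2\Delta$, the convexity of $Q$ leads to

$$Q(u)\ge\ell^i(u)\ge\ell^i(s^+)+(r^i)^{\mathsf T}(u-s^+)-2\Gamma\Delta\|r^i\|.$$

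The run has at most $n$ steps, and hence $\sum_i\gamma_i\|r^i\|\le\sqrt n\|w\|$. We multiply the last display by $\gamma_i$, sum over $i$, and use (2.3) to get

$$\begin{aligned}T[Q(s^+)-Q(u)]&\le\frac12\|w\|^2+w^{\mathsf T}(u-s^+)+2\Gamma\sqrt n\,\Delta\|w\|\\&=\frac12\|u-s^0\|^2-\frac12\|u-s^+\|^2+2\Gamma\sqrt n\,\Delta\|w\|.\end{aligned}$$

Let $s$ be the last point of the path, $t$ the total duration, and $D$ the sum of the norms $\|w\|$ over the runs. By (2.5), $\Delta\le D\le\sqrt{2tR(s)}$. Summing over the runs and using $Q(s)\le Q(s^+)$, we obtain

$$t[R^*-R(s)]\le\frac{\Delta^2}2+2\Gamma\sqrt n\,\Delta D\le(1+4\Gamma\sqrt n)\,tR(s).$$

Dividing by $t>0$ completes the proof. □

Without constraints, the Steihaug-Toint path is a $0$-path. Thus, Lemma 2.1 and the argument above also give a short proof of Yuan's theorem.

### 3.3 The subproblem solvers of BOBYQA, LINCOA, and COBYQA

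The bound-constrained solver [12, Alg. 6.2] never releases a bound. The linearly constrained one [12, Alg. 6.3] revises its working set only when it hits a new constraint.

**Proposition 3.1.** *For any $\epsilon>0$, there is a convex quadratic instance of (1.1) with $n=4$ and one bound on which both solvers return a point with $R(s)\le\epsilon R^*$. This remains true if the point is refined round the trust-region boundary as in [12, § 6.2.1], or if constraints are released at the minimizers of faces.*

*Proof.* Take the instance of Lemma 3.1 with $k=2$. The multiplier of the bound is positive at $0$, so that both solvers put it in the initial working set. There is no other constraint to hit, $Q$ has no minimizer on the face, and the refinement keeps the working bounds fixed. Hence, the output satisfies $s_4=0$.

Apply Theorem 3.1 with threshold $0$ to the problem in which $s_4=0$ is an equality constraint. It shows that no point of the face within the trust region provides a reduction above $2R(s^2)=2$. Since $R^*\ge\Gamma/\sqrt2$, it suffices to choose $\Gamma\ge2\sqrt2/\epsilon$ in (3.2). □

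The normal subproblem solver [12, Alg. 6.4] has a second weakness, unrelated to releases. It replaces $[\hat As-\hat b]_+$ with a variable $v$ subject to $v\ge\hat As-\hat b$ and $v\ge0$. It then takes CG steps in $(s,v)$, while the trust region restricts only $s$.

**Proposition 3.2.** *Let $\kappa>2$, $\Omega=\mathbb R^2$, $\Delta=1$, and $F(s)=[\kappa s_1+\kappa]_+^2+[s_2+\kappa]_+^2$. The output of [12, Alg. 6.4] satisfies $R(s)\le6\kappa$, whereas the Cauchy step reduces $F$ by at least $\kappa^2$.*

*Proof.* The solver minimizes $\|v\|^2$ from $s=0$ and $v=(\kappa,\kappa)$. The two coupling constraints are active, and the bounds on $v$ are too far to be considered nearly active. The first direction is therefore the projection of $(0,0,-2\kappa,-2\kappa)$ onto $\{(s,v):\kappa s_1\le v_1,\ s_2\le v_2\}$, namely

$$\Big(-\frac{2\kappa^2}{1+\kappa^2},\ -\kappa,\ -\frac{2\kappa^3}{1+\kappa^2},\ -\kappa\Big).$$

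The exact step size and the largest step size that keeps $v\ge0$ are both at least $1/2$. The trust-region boundary is reached with a step size of at most $1/\kappa<1/2$. Hence, the solver stops there, with $|s_1|\le2/\kappa$ and $|s_2|\le1$. By convexity,

$$R(s)\le-\nabla F(0)^{\mathsf T}s=2\kappa^2|s_1|+2\kappa|s_2|\le6\kappa.$$

On the other hand, $\|\nabla F(0)\|\ge2\kappa^2$ and $\nabla F$ is $2\kappa^2$-Lipschitz continuous. A step of length one along $-\nabla F(0)$ thus reduces $F$ by at least $\kappa^2$. □

## 4 Releasing constraints according to the accumulated multipliers

In the proof of Theorem 3.1, the multipliers matter only through their weighted sum. Their signs may therefore be wrong at many iterates, provided that this sum keeps the correct sign. Sections 4.1 and 4.2 turn this observation into a method for the general problem (1.1), and Sections 4.3 to 4.5 analyze it.

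### 4.1 Description of the working set

Let $\pi$ be the projection onto $\Omega$. The method maintains a *shadow iterate* $y$, which may be infeasible, and the actual iterate is $s=\pi(y)$, as in dual averaging [8]. The CG recurrence is applied to the unprojected gradients and moves $y$. The coefficients of $y-s$ along the constraint normals are then the accumulated multipliers. For bounds, this means that a fixed coordinate continues to move outside of the box, and is released when it comes back.

Given a set $\mathcal W$ of rows of $A$ and a set $\mathcal J$ of rows of $\hat A$, define

$$\mathcal S=\{s\in\Omega: A_{\mathcal W}s=b_{\mathcal W},\ (\hat As-\hat b)_j\ge0\text{ for }j\in\mathcal J,\ (\hat As-\hat b)_j\le0\text{ for }j\notin\mathcal J\}.$$

We call the polyhedron $\mathcal K=\mathcal S+\mathcal N_{\mathcal W}$ a *cell*. This construction adapts Robinson's normal manifold [13] to the pieces of $F$. We denote by $\Pi_{\mathcal K}$ the orthogonal projection onto $\mathcal V_{\mathcal W}$, and set $Q_{\mathcal K}(s)=Q(s)+\sum_{j\in\mathcal J}(\hat As-\hat b)_j^2$.

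By the optimality conditions for the projection, the cells cover $\mathbb R^n$, and $\pi(s+z)=s$ for $s\in\mathcal S$ and $z\in\mathcal N_{\mathcal W}$. Consequently,

$$\pi(y')-\pi(y)=\Pi_{\mathcal K}(y'-y),\qquad\text{for }y,y'\in\mathcal K. \tag{4.1}$$

Moreover, $F$ and $Q_{\mathcal K}$ have the same values and gradients on $\mathcal S=\pi(\mathcal K)$.

### 4.2 Description of the TCG method

Write $s^k(\alpha)=\pi(y^k+\alpha d^k)$, where $d^k$ is the direction of the shadow iterate. At a restart, $d^k=-g^k$, and the method makes a projected search, in the spirit of [7]. The search may cross several cells, and it continues as long as the usual sufficient decrease condition

$$F(s^k(\alpha))\le\ell^k(s^k(\alpha))+\frac1{2\alpha}\|s^k(\alpha)-s^k\|^2 \tag{4.2}$$

holds. The method uses the following step sizes, which may be infinite:

$$\begin{aligned}\alpha_S^k&=\sup\{\bar\alpha:\text{(4.2) holds for all }\alpha\in(0,\bar\alpha]\},\\ \alpha_{\mathcal K}^k&=\sup\{\alpha\ge0:y^k+\alpha d^k\in\mathcal K\},\\ \alpha_\Delta^k&=\inf\{\alpha\ge0:\|s^k(\alpha)\|\ge\Delta\}.\end{aligned}$$

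As before, $\alpha_Q^k$ is the exact step size for $Q_{\mathcal K}$ from $s^k$ along $\Pi_{\mathcal K}d^k$.

---

**Algorithm 4.1:** TCG method with a shadow iterate

**Data:** Problem (1.1) and tolerance $\nu\in(0,1]$.

**Result:** An approximate solution to (1.1).

Set $s^0\leftarrow0$, $y^0\leftarrow0$, and $t^0\leftarrow0$. Iteration $0$ is a restart. For $k=0,1,\dots$, do the following.

1. If iteration $k$ is a restart, set $d^k\leftarrow-g^k$, $\tau^k\leftarrow1$, and $\alpha^k\leftarrow\min\{\alpha_S^k,\alpha_\Delta^k\}$. If $\alpha^k=\infty$, return $\lim_{\alpha\to\infty}s^k(\alpha)$.
2. If it is not a restart, set $\beta^k\leftarrow\|\Pi_{\mathcal K}g^k\|^2/\|\Pi_{\mathcal K}g^{k-1}\|^2$ and
$$d^k\leftarrow-g^k+\beta^kd^{k-1},\qquad\tau^k\leftarrow1+\beta^k\tau^{k-1},\qquad\alpha^k\leftarrow\min\{\alpha_Q^k,\alpha_{\mathcal K}^k,\alpha_\Delta^k\}.$$
3. Update $y^{k+1}\leftarrow y^k+\alpha^kd^k$, $s^{k+1}\leftarrow\pi(y^{k+1})$, and $t^{k+1}\leftarrow t^k+\alpha^k\tau^k$.
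4. If $\|s^{k+1}\|=\Delta$ or $2\nu t^{k+1}R(s^{k+1})\ge\Delta^2$, return $s^{k+1}$.
5. If iteration $k$ is a restart, let $\mathcal K$ be a cell containing both $y^k$ and $y^{k+1}$, chosen by any fixed rule.
6. Make iteration $k+1$ a restart if Line 5 found no cell, if Line 2 gave $\alpha^k<\alpha_Q^k$, or if $\Pi_{\mathcal K}g^{k+1}=0$.

---

Between restarts, $s^{k+1}$ is given by (4.1), and $\alpha_{\mathcal K}^k$ is given by a ratio test if the working normals are linearly independent. Suppose that $F=Q$ and that $\Omega$ is a box. Then a projected search has at most $2n$ breakpoints, each involving one column of $\nabla^2Q$, and (4.2) is a cubic inequality between them. Every iteration then costs $\mathcal O(n^2)$ operations.

In what follows, $L$ is any positive number with $L\ge\|\nabla^2Q\|+2\|\hat A\|^2$. The algorithm does not use it. A *cycle* consists of a restart and the iterations that follow it before the next restart.

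**Lemma 4.1.** *The iterates of a cycle with at least two iterations form a CG run for $Q_{\mathcal K}$ in $\mathcal V_{\mathcal W}$. Over this run, $y$ changes by $-\sum_i\gamma_ig^i$ and $t$ increases by $T$. Moreover, $t^k\ge k/(2L)$ whenever iteration $k$ is started.*

*Proof.* Let $j$ be the restart of such a cycle and $r=\Pi_{\mathcal K}g^j$. Then $r\ne0$, as otherwise $s^{j+1}=s^j$ and Line 6 would end the cycle. Since the algorithm did not stop, $\alpha^j=\alpha_S^j$. For $\alpha\in(0,\alpha^j]$, (4.1) gives $s^j(\alpha)=s^j-\alpha r$, and (4.2) reads $\alpha\,r^{\mathsf T}(\nabla^2Q_{\mathcal K})r\le\|r\|^2$. Equality holds at $\alpha_S^j$ by continuity, so that $\alpha^j=\alpha_Q^j$.

The shadow iterates of the cycle stay in $\mathcal K$, and the vectors $\Pi_{\mathcal K}d^k$ obey the CG recurrence. By (4.1) and Line 6, the iterates form a CG run. Line 2 gives

$$d^k=-\sum_{i=j}^k\frac{\|r^k\|^2}{\|r^i\|^2}\,g^i,\qquad\tau^k=\sum_{i=j}^k\frac{\|r^k\|^2}{\|r^i\|^2},$$

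and the changes of $y$ and $t$ follow from Definition 2.1.

We now bound $t^k$. As $\nabla F$ is $L$-Lipschitz continuous, $\alpha_S^i\ge1/L$ at every restart. At the other iterations, let $H=\nabla^2Q_{\mathcal K}$. Then $r^i=\beta^ip^{i-1}-p^i$, where $p^{i-1}$ is conjugate to $p^i$ and has positive curvature. Hence,

$$(p^i)^{\mathsf T}Hp^i\le(r^i)^{\mathsf T}Hr^i\le L\|r^i\|^2,$$

so that $\alpha_Q^i\ge1/L$. Among the iterations $0,\dots,k-1$, each cycle therefore begins with a step size of at least $1/L$ and contains at most one smaller step size. Since $\tau^i\ge1$, we obtain $t^k\ge k/(2L)$. □

In particular, if $F=Q$ and there are no constraints, then $\mathbb R^n$ is the only cell and the iterates are those of the Steihaug-Toint method.

### 4.3 The reduction and the number of iterations

**Lemma 4.2.** *For every iterate $s^k$, there are weights $\gamma_0,\dots,\gamma_{k-1}\ge0$ with sum $t^k$ such that $y^k=-\sum_i\gamma_ig^i$ and*

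$$\sum_{i=0}^{k-1}\gamma_i\ell^i(u)+\frac12\|u\|^2\ge t^kF(s^k),\qquad\text{for all }u\in\Omega. \tag{4.3}$$

*Moreover, $F(s^k)$ is nonincreasing in $k$, and*

$$\|s^k\|^2\le2t^kR(s^k). \tag{4.4}$$

*Proof.* Split the iterations $0,\dots,k-1$ into cycles, the last one being possibly unfinished. We first check that each cycle satisfies (2.2) and (2.3) with $F$ in place of $q$.

For a cycle with at least two iterations, this follows from Lemmas 2.1 and 4.1. For a cycle reduced to its restart $j$, take $\gamma_j=T=\alpha^j$ and $w=s^{j+1}-s^j$. Then (2.3) is (4.2). The firm nonexpansiveness of $\pi$ gives

$$\|w\|^2\le(y^{j+1}-y^j)^{\mathsf T}w=-\alpha^j(g^j)^{\mathsf T}w, \tag{4.5}$$

and (2.2) follows from (4.2) and (4.5). Thus, $F$ does not increase along the iterations, and (4.4) is (2.5).

After any number of cycles, let $(y,s,t)$ be the current values, and let $M(u)=\sum_i\gamma_i\ell^i(u)+\|u\|^2/2$, the sum being taken over these cycles. Since $y=-\sum_i\gamma_ig^i$, the function $M$ equals $\|u-y\|^2/2$ up to a constant. Its minimizer in $\Omega$ is $s=\pi(y)$, and hence

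$$M(u)\ge M(s)+\frac12\|u-s\|^2,\qquad\text{for all }u\in\Omega. \tag{4.6}$$

It remains to show that $M(s)\ge tF(s)$. Initially, both sides are zero. Suppose that the inequality holds before a cycle of duration $T$ that moves $s$ to $s^+=s+w$ and changes $M$ to $M^+$. By (4.6) and (2.3),

$$M^+(s^+)\ge M(s)+\frac12\|w\|^2+\sum_{i\text{ in the cycle}}\gamma_i\ell^i(s^+)\ge tF(s)+TF(s^+)\ge(t+T)F(s^+).$$

This completes the induction. □

We can now prove the main result.

**Theorem 4.1.** *On every instance of (1.1), Algorithm 4.1 terminates with a feasible point $s$ such that*

$$R(s)\ge\frac{R^*}2.$$

*If $\|s\|<\Delta$, then $R(s)\ge R^*/(1+\nu)$. The number of iterations is one if $R^*=0$, and otherwise at most*

$$1+\Big(1+\frac1\nu\Big)\frac{L\Delta^2}{R^*}.$$

*The constant $1/2$ cannot be improved.*

*Proof.* The iterates are feasible by the definitions of $\pi$ and $\alpha_\Delta^k$. By convexity, $\ell^i\le F$. Applying (4.3) at a solution to (1.1), we get

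$$t^k[R^*-R(s^k)]\le\frac{\Delta^2}2. \tag{4.7}$$

We first count the iterations. If $R^*=0$, then $0$ minimizes $F$ in $\Omega$, so that $s^0(\alpha)\equiv0$ and Line 1 returns $0$. Assume that $R^*>0$. If iteration $k$ is started, then $t^kR(s^k)<\Delta^2/(2\nu)$. Together with (4.7) and Lemma 4.1, this gives

$$\frac k{2L}R^*\le t^kR^*<\Big(1+\frac1\nu\Big)\frac{\Delta^2}2,$$

which is the desired bound.

We now examine the three ways to stop.

1. If the output $s^k$ has norm $\Delta$, then (4.4) and (4.7) give $R^*-R(s^k)\le R(s^k)$.
2. If it passes the second test of Line 4, then (4.7) gives $R^*-R(s^k)\le\nu R(s^k)$.
3. If $\alpha^k=\infty$ in Line 1, then the path $s^k(\cdot)$ is bounded and has finitely many affine pieces. Hence, it equals some point $s$ for all large $\alpha$. For $u\in\Omega$, let $\alpha\to\infty$ in (4.2) and in $(y^k-\alpha g^k-s)^{\mathsf T}(u-s)\le0$. We obtain $F(s)\le\ell^k(s)\le\ell^k(u)\le F(u)$, so that $R(s)=R^*$.

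Finally, the algorithm returns $e_1$ on the instance (3.3), which shows that $1/2$ is sharp. □

The example (3.2) illustrates how the method adapts its release rule. As long as the bound is kept, the weights that define $y^i$ are $\gamma_0=i/(4\Gamma^2)$ and $\gamma_j=i-j$ for $j\ge1$. Hence,

$$y_n^i=\frac{\Gamma i(i-1)}2-\frac i{4\Gamma}.$$

Although the multiplier is negative from $s^1$ onward, the CG run is not interrupted while $2\Gamma^2(i-1)\le1$. It is interrupted when $\Gamma\sqrt i$ reaches the order of one, which is the scale at which the loss in Theorem 3.1 appears.

### 4.4 Finite termination without a tolerance

The next result shows that the tolerance $\nu$ is not needed on nondegenerate problems.

**Proposition 4.1.** *Assume that $F$ has a unique minimizer $s^*$ in $\Omega$ and that no component of $\hat As^*-\hat b$ is zero. Assume also that the rows of $C$ and the rows of $A$ active at $s^*$ are linearly independent, the latter having positive multipliers. Then the number of iterations of Algorithm 4.1 is bounded independently of $\Delta>0$ and $\nu\in[0,1]$. If $\nu=0$, the output is either $s^*$ or a point of norm $\Delta$.*

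*Proof.* The set $\{u\in\Omega:F(u)\le F(0)\}$ is bounded, because $F$ is convex and its minimizer is unique. Take $\nu=0$ and $\Delta$ so large that this set lies in the interior of the trust region. Any other values of $\nu$ and $\Delta$ produce the same iterates until the algorithm stops, and it stops no later. Hence, it suffices to prove termination in this case.

Assume the contrary. Then $t^k\to\infty$ by Lemma 4.1, and (4.3) with $u=s^*$ shows that $s^k\to s^*$. The vector $-y^k/t^k$ is a convex combination of the past gradients, and each weight $\gamma_i$ stops changing after at most $n$ iterations. Therefore,

$$\frac{y^k-s^k}{t^k}\to-\nabla F(s^*).$$

For large $k$, every constraint active at $s^k$ is active at $s^*$. Thus, $y^k-s^k$ has a unique expansion in the normals active at $s^*$. Its coefficients divided by $t^k$ converge to the multipliers, so that those of the inequalities are eventually positive. It follows that $s^k$ and $s^*$ have the same active set $\mathcal W$ for large $k$. The components of $\hat As^k-\hat b$ and $\hat As^*-\hat b$ also have the same signs. Consequently, all late shadow iterates lie in the interior of the same cell $\mathcal K$, and in no other cell.

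A late cycle can therefore end only with $\Pi_{\mathcal K}g^k=0$. At the restart $k$ that follows, $s^k(\alpha)=s^k$ as long as $y^k-\alpha g^k\in\mathcal K$. Since $y^{k+1}$ is interior to $\mathcal K$, (4.2) holds beyond $\alpha^k=\alpha_S^k$, which is a contradiction.

The last claim follows from the third case in the proof of Theorem 4.1. □

### 4.5 Application to the composite step of COBYQA

Let $\Phi(d)$ be the $\ell_2$-violation of the linearized constraints [12, Eq. (5.2.2)]. The normal subproblem is (1.1) with $F=\Phi^2$, with $\Omega$ defined by the bounds, and with a radius $\zeta\Delta$ for some $\zeta\in(0,1]$.

**Corollary 4.1.** *Let $\Phi^*$ be the minimum of $\Phi$ in $\{d\in\Omega:\|d\|\le\Delta\}$. If the normal step is computed by Algorithm 4.1, then the composite step $d$ of [12, § 5.2.3] satisfies*

$$\Phi(0)-\Phi(d)\ge\zeta\Big(1-\frac1{\sqrt2}\Big)[\Phi(0)-\Phi^*].$$

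*Proof.* Let $s$ be the normal step, and let $\Phi_\zeta$ be the minimum of $\Phi$ for the radius $\zeta\Delta$. The convexity of $\Phi$ gives $\Phi(0)-\Phi_\zeta\ge\zeta[\Phi(0)-\Phi^*]$. The tangential step does not increase the violation of any linearized constraint, so that $\Phi(d)\le\Phi(s)$. By Theorem 4.1 and the convexity of $x\mapsto\sqrt{(1+x^2)/2}$ on $[0,1]$,

$$\Phi(s)\le\sqrt{\frac{\Phi(0)^2+\Phi_\zeta^2}2}\le\frac{\Phi(0)}{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\Phi_\zeta.$$

Combining these inequalities gives the result. □

The constant depends neither on the scaling nor on the rank of the constraint Jacobian. By Proposition 3.2, no such constant exists for the normal step of [12, Alg. 6.4].

The tangential subproblem may be nonconvex. Algorithm 4.1 still applies to it, and provides the Cauchy-type decrease used in the convergence theory of trust-region methods [1, Ch. 12].

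**Proposition 4.2.** *Let $Q$ be any quadratic function such that $\nabla^2Q+\omega I_n$ is positive semidefinite, with $\omega\ge0$. Let $\chi=\max\{-\nabla F(0)^{\mathsf T}u:u\in\Omega,\ \|u\|\le1\}$. Then Algorithm 4.1 terminates, and its output satisfies*

$$R(s)\ge\max\Big\{\frac{R^*}2-\omega\Delta^2,\ \frac\chi2\min\Big\{1,\Delta,\frac\chi L\Big\}\Big\}.$$

*Proof.* Lemmas 4.1 and 4.2 do not use convexity. If $s^0(\alpha)=0$ for some $\alpha>0$, then $s^0(\cdot)\equiv0$ and the algorithm stops at once. Otherwise, either it stops in the first iteration, or $R(s^1)>0$ by (4.4). In the latter case, it terminates because $t^kR(s^k)\ge kR(s^1)/(2L)$.

For every feasible $u$, we have $\ell^i(u)\le F(u)+2\omega\Delta^2$. Using this in place of $\ell^i\le F$ in the three cases of the proof of Theorem 4.1 gives $R^*\le2R(s)+2\omega\Delta^2$.

For the second bound, it suffices to consider the first iteration. Let $\hat u$ attain $\chi$. The point $s^0(\alpha)$ minimizes $(g^0)^{\mathsf T}u+\|u\|^2/(2\alpha)$ in $\Omega$, and by (4.2) this minimum is at least $-R(s^0(\alpha))$ for $0<\alpha\le\alpha^0$. If $\alpha^0\ge1/L$, we compare with $u=\delta\hat u$, where $\delta=\min\{1,\chi/L\}$, and obtain a reduction of at least $\delta\chi/2$. Otherwise, $\|s^1\|=\Delta$, so that $s^1$ minimizes $(g^0)^{\mathsf T}u$ in the feasible set of (1.1). Then (4.2) and (4.5) give $R(s^1)\ge-(g^0)^{\mathsf T}s^1/2\ge\chi\min\{1,\Delta\}/2$. □

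## 5 Conclusion and future research directions

Whether Yuan's theorem survives inequality constraints depends on the release rule. Keeping the working set until a new constraint or the minimizer of a face is reached gives no fixed fraction. Testing the current multipliers against a threshold $\Gamma$ gives a fraction of order $1/(1+\Gamma\sqrt n)$. Accumulating the multipliers with the weights of the CG recurrence gives the sharp fraction $1/2$, also for piecewise quadratic objective functions.

Two questions remain open.

1. The iteration bound in Theorem 4.1 is proportional to $L\Delta^2/R^*$. We do not know whether a variation of Algorithm 4.1 achieves the square root of this quantity.
2. Our results concern the reduction of the model in exact arithmetic. The effect of Algorithm 4.1 on the number of function evaluations of COBYQA has to be assessed numerically.
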